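# The optimal risk of reduced-rank and envelope regression in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the normal multivariate linear model with a coefficient matrix of fixed rank and an unknown error covariance. The numbers of predictors and responses grow with the sample size, with $p/n\to\gamma\in(0,1)$ and $r/n\to c\ne1$. Signal and error eigenvalues are bounded above and below. We find the limit of the smallest prediction risk among all estimators that are equivariant under rotations. This class contains the reduced-rank, envelope and reduced-rank envelope estimators, even with oracle tuning. A single polynomial-time estimator attains the limit without knowing the rank, the covariance or the envelope. The formula gives the exact threshold at which nontrivial prediction becomes possible. This threshold can lie far below the canonical correlation threshold of reduced-rank regression.

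**Key Words:** Envelope model; equivariance; phase transition; reduced-rank regression.

## 1 Introduction

Consider $n$ independent observations from the model
$$Y=\beta X+\epsilon,\qquad \epsilon\sim N_r(0,\Sigma),\tag{1.1}$$
with non-stochastic $X\in\mathbb R^p$, $\operatorname{rank}(\beta)=d$ and unknown $\Sigma>0$. An intercept can be removed at the cost of one observation.

Reduced-rank regression (Anderson 1951) estimates $\beta$ through canonical correlations, which ignore the Euclidean geometry of the responses. Envelopes (Cook, Li and Chiaromonte 2010) use that geometry by relating $\beta$ to the eigenspaces of $\Sigma$. Cook, Forzani and Zhang (2015) combined the two methods and proved efficiency gains for fixed $p$ and $r$. They also observed that the two reductions interact most when the sample is not large. We determine the most that any such combination can achieve when $n$, $p$ and $r$ are comparable.

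When the error covariance is known, optimal procedures and lower bounds are available for white noise (Gavish and Donoho 2017; Miolane 2017) and for rank-one signals in correlated noise (Zhang and Mondelli 2024). When it is unknown, the leading canonical correlation separates from the noise only above an explicit threshold (Nadakuditi and Silverstein 2010; Bao et al. 2019). Johnstone and Onatski (2020) showed that tests based on these roots are inconsistent below it. Closest to our problem, Gavish, Leeb and Romanov (2022) found the best singular value shrinkage after whitening by a sample error covariance. Those results concern particular statistics or procedures. We know of no earlier exact bound over all rotation-equivariant estimators with general unknown $\Sigma$.

Theorem 1 gives such a bound and attains it adaptively, for normal errors and every fixed rank, under conditions (C1)–(C3) below. The proof reduces the regression to finding $d$ vectors in a random subspace, when their variances are known along the principal components of the responses. This problem resembles phase retrieval, and our spectral step is analogous to the methods used there (Mondelli and Montanari 2019; Maillard et al. 2020). The lower bound uses conservation of information, an idea we take from Méasson, Montanari and Urbanke (2008) and Deshpande and Montanari (2014).

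Section 2 describes the model and its limiting spectra. Section 3 defines the estimator, and Section 4 states the results. Proofs are in the Supplement.

We write $P_{\mathcal S}$ for the projection onto $\mathcal S$ and $Q_{\mathcal S}=I-P_{\mathcal S}$. The norm $\|\cdot\|$ is the Frobenius norm, and symmetric matrices are ordered by positive semidefiniteness. A frame is a matrix with orthonormal columns. KL and $\chi^2$ denote the Kullback–Leibler and chi-squared divergences.

## 2 Reduced rank and envelopes in high dimensions

### 2.1 Reduced-rank regression

Let $\mathbb X\in\mathbb R^{n\times p}$, of rank $p$, and $\mathbb Y\in\mathbb R^{n\times r}$ be the data matrices. Put $\mathcal X=\operatorname{span}(\mathbb X)$ and $y=\mathbb Y/\sqrt n$. Then
$$M:=Ey=\mathbb X\beta^T/\sqrt n=FA^T,$$
where $F$ is an $n\times d$ frame in $\mathcal X$ and $A\in\mathbb R^{r\times d}$. The prediction risk of $\widehat\beta$ is $E\|\widehat M-M\|^2$, where $\widehat M=\mathbb X\widehat\beta^T/\sqrt n$.

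**Definition 1.** *An estimator is equivariant if $\widehat M(O_1yO_2)=O_1\widehat M(y)O_2$ for all orthogonal $O_2$ and all orthogonal $O_1$ that preserve $\mathcal X$. We write $\mathcal R_n^*(\beta,\Sigma)$ for the infimum of the risk at $(\beta,\Sigma)$ over equivariant estimators.*

The infimum is taken separately at each parameter value, so it allows oracle choices of rank, envelope dimension and penalty. By averaging over the compact group, $\mathcal R_n^*$ is also the minimax risk over all estimators when $(M,\Sigma)$ is known up to these rotations.

### 2.2 Envelopes

Let $P_t$ be the eigenprojection of $\Sigma_Y=\Sigma+AA^T$ for the eigenvalue $t$. Define a $d\times d$ matrix-valued measure of total mass $I$ by
$$\tau_n=(I+A^T\Sigma^{-1}A)^{-1}\delta_0+\sum_t t^{-1}A^TP_tA\,\delta_t .$$
The envelope $\mathcal E_\Sigma(\beta)$ is the smallest reducing subspace of $\Sigma$ containing $\operatorname{span}(\beta)$. It equals $\bigoplus_tP_t\operatorname{span}(A)$, so its dimension is $u=\sum_{t>0}\operatorname{rank}\tau_n\{t\}$. Thus $\tau_n$ records both dimensions of a reduced-rank envelope model. We do not restrict $u$.

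Our conditions are as follows.

- **(C1)** The rank $d$ is fixed, $p/n\to\gamma\in(0,1)$ and $r/n\to c\in(0,\infty)\setminus\{1\}$.
- **(C2)** The eigenvalues of $\Sigma$ and $A^TA$ lie in a fixed compact subset of $(0,\infty)$.
- **(C3)** The empirical law of the eigenvalues of $\Sigma$ converges weakly to $\pi$, and $\tau_n\to\tau$ weakly.

Given (C2), condition (C3) always holds along subsequences.

### 2.3 Limiting spectra

The empirical law of the eigenvalues of $yy^T$ converges to a law $\mu$. Its Stieltjes transform $m(z)=\int(\ell-z)^{-1}\mu(d\ell)$ solves
$$1+zm=c\int\frac{\sigma m}{1+\sigma m}\,\pi(d\sigma)\tag{2.1}$$
(Silverstein 1995). The function $m$ extends continuously to the nonzero reals. Put
$$\mathcal B=\{\ell>0:\operatorname{Im}m(\ell)>0\},\qquad\mathcal O=(0,\infty)\setminus\mathcal B.$$
Then $\mu(\mathcal O)=0$. For $z\in\mathbb C^+\cup\mathcal B$, equation (2.1) has only one solution in $\mathbb C^+$ (Silverstein and Choi 1995).

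For $t\ge0$, let $\kappa_t$ be the probability law with Stieltjes transform $m/(1+tm)$, and put $\nu=\int\kappa_t\,\tau(dt)$. We will show that $\nu$ describes how $F$ is spread over the eigenvectors of $yy^T$. For $\ell\in\mathcal B$ define
$$K(\ell)=\int\frac{\tau(dt)}{|1+tm(\ell)|^2},\qquad K_1(\ell)=\int\frac{t\,\tau(dt)}{|1+tm(\ell)|^2},$$
and set $K(0)=\tau\{0\}$. The kernel here is a form of the eigenvector overlap of Ledoit and Péché (2011). Stieltjes inversion gives $\nu=K\mu+\nu|_{\mathcal O}$. It also shows that $\kappa_t|_{\mathcal O}$ is carried by $\{\ell:tm(\ell)=-1\}$.

Let $J=K^{-1}$ on $\mathcal B\cup\{0\}$ and $J=0$ on $\mathcal O$. Since $K\ge\tau\{0\}>0$, the function $J$ is bounded, and $J\,d\nu=I\,d\mu$. Finally, put
$$D(\ell)=\ell^{-1/2}K^{-1}K_1\ \text{ on }\mathcal B,\qquad D(\ell)=-\ell^{-1/2}m(\ell)^{-1}I\ \text{ on }\mathcal O,\qquad D(0)=0.$$
This defines $D$ almost everywhere for $\nu$.

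## 3 Estimation

### 3.1 Predictor and response subspaces

Fix a list $H_1,H_2,\dots$ of all polynomials with symmetric rational matrix coefficients, ordered so that the size and degree of $H_j$ are at most $j$. Put $h=\lceil\log n\rceil$.

A polynomial $H(\ell)=\sum_k\ell^kH^{(k)}$ of size $e$ defines a symmetric operator
$$x\mapsto P_{\mathcal X}\sum_k(yy^T)^kxH^{(k)}$$
on the $n\times e$ matrices with columns in $\mathcal X$. For each of $H_1,\dots,H_h$, take the eigenvectors whose eigenvalues are strictly below the $(h+1)$-th smallest. Let $\mathcal S\subseteq\mathcal X$ be the span of all their columns, and let
$$\mathcal T=\sum_{k=0}^h(y^Ty)^ky^T\mathcal S\subseteq\mathbb R^r .$$
Both dimensions are $O(h^4)$. The space $\mathcal T$ is a Krylov space of the kind that links envelopes with partial least squares (Cook, Helland and Su 2013).

### 3.2 The estimator

Let $q=\lceil\sqrt n\rceil$. Draw independent uniform $n\times q$ frames $E_1$ in $\mathcal X$ and $E_2$ in $\mathcal X^\perp$, and put $E_\pm=(E_1\pm E_2)/\sqrt2$. The projected data $(Q_{E_-}\mathbb X,Q_{E_-}\mathbb Y)$ form a regression with $n-q$ observations. Compute $\mathcal S$ and $\mathcal T$ from that regression, and define $\widehat\beta$ by
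$$\widehat M=\frac{2p}{q}\,P_{\mathcal X}P_{\mathcal S}E_+E_-^T\,y\,P_{\mathcal T}.\tag{3.1}$$
The main cost is at most $h$ eigendecompositions of order at most $ph$.

## 4 Asymptotics

### 4.1 The optimal risk

For a $d\times d$ matrix $T\ge0$ and $\alpha\in(0,1)$, put
$$V(T)=\int(J+T)^{-1}d\mu,\qquad\varphi_\alpha(T)=\alpha\{V(T)^{-1}-I\}.$$

**Lemma 1.** *The map $\varphi_\alpha$ has a largest fixed point $T_\alpha\ge0$.*

Write $V_\alpha=V(T_\alpha)$ and $\widehat\nu_\alpha=\nu-(J+T_\alpha)^{-1}\mu$. Then $0\le\widehat\nu_\alpha\le\nu$, and $\widehat\nu_\alpha$ has total mass $I-V_\alpha$. The zero estimator has limiting risk $\mathcal R_0=\operatorname{tr}\int t\,\tau(dt)$. Define
$$\mathcal R=\mathcal R_0-\operatorname{tr}\Big\{(I-V_{1-\gamma})\int D^T\,d\widehat\nu_{1-\gamma}\,D\Big\}.\tag{4.1}$$

**Theorem 1.** *Under model (1.1) and conditions (C1)–(C3), both $\mathcal R_n^*(\beta,\Sigma)$ and the risk of (3.1) converge to $\mathcal R$. Under (C1), their difference tends to zero uniformly over the parameters satisfying (C2).*

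In particular, knowing the envelope dimension or the spectrum of $\Sigma$ has no asymptotic value to an equivariant estimator. The theorem includes cases with $p+r>n$, where the residual covariance matrix is singular.

### 4.2 The threshold for prediction

**Proposition 1.** *Under (C1)–(C3), $\mathcal R<\mathcal R_0$ if and only if*
$$\nu(\mathcal O)\ne0\qquad\text{or}\qquad(1-\gamma)\,\lambda_{\max}\Big(\int K\otimes K\,d\mu\Big)>1,$$
*where the eigenvalue is infinite if the integral diverges.*

The first alternative says that principal components outside the bulk carry signal. The second covers signals that lie entirely within the bulk.

### 4.3 The gain over reduced-rank regression

Let $d=1$ and $c<1$. Then $\rho^2=\tau(0,\infty)$ is the limiting squared population canonical correlation. Write
$$\mu=(1-c)\delta_0+c\mu_+,\qquad\nu=(1-\rho^2)\mu+\rho^2\bar\kappa,\qquad\Delta=\chi^2(\bar\kappa\,\|\,\mu_+)\in[0,\infty].$$

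**Corollary 1.** *Assume (C1)–(C3), $d=1$ and $c+\gamma<1$.*

*(i) $\mathcal R<\mathcal R_0$ if and only if $\rho^4>\dfrac{c\gamma}{(1-\gamma)(1-c+\Delta)}$.*

*(ii) If $\rho^4\le\dfrac{c\gamma}{(1-\gamma)(1-c)}$, rank-one reduced-rank regression has risk at least $\mathcal R_0-o(1)$.*

*(iii) If the envelope dimension is at most a fixed $u$ and $\pi$ has more than $u$ support points, then $\Delta>0$.*

The value in (ii) is the known canonical correlation threshold. So $\Delta$ measures exactly how much the geometry of the responses lowers it.

For example, take $d=u=1$, unit immaterial covariance, material error variance $\omega$ and $\|A\|^2=s$. Then
$$\mathcal R<\mathcal R_0\iff(1-\gamma)s^2>\gamma\{c-(\omega+s-1)^2\}.\tag{4.2}$$
At $\omega=1$ this is the known white-noise threshold $s^2>c\gamma$. At $\gamma=0.4$, $c=0.5$ and $\omega=1.5$, nontrivial prediction is possible for $s>0.175$, whereas reduced-rank regression fails for all $s\le6.67$.

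These results are asymptotic. We give no convergence rate for (3.1), whose list of polynomials is designed for universality and not for small samples. We also do not compute the risk of the reduced-rank envelope maximum likelihood estimator, which Theorem 1 bounds from below.

# Supplement: Proofs and Technical Details

The letter $C$ denotes constants that do not depend on $n$. Random quantities converge in probability unless stated otherwise.

## A The fixed point (proof of Lemma 1)

For $v\in\mathbb R^d$,
$$v^TV(T)^{-1}v=\min\Big\{\int w^T(J+T)w\,d\mu:\ \int w\,d\mu=v\Big\}.$$
Hence $\varphi_\alpha$ is increasing and concave. It is continuous by dominated convergence. With $\bar J=\int J\,d\mu$, it satisfies
$$0\le\varphi_\alpha(T)\le\alpha(T+\bar J).\tag{A.1}$$
Its iterates starting from $\alpha\bar J/(1-\alpha)$ decrease to a fixed point $T_\alpha$. This point dominates every $T\ge0$ with $\varphi_\alpha(T)\ge T$, which proves Lemma 1. We need three further properties.

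**Splitting.** With $R=(J+T)^{-1}$, we have, almost everywhere for $\mu$,
$$K-R=KT^{1/2}(I+T^{1/2}KT^{1/2})^{-1}T^{1/2}K.\tag{A.2}$$
If $T_\alpha v=0$, then $v^T(I-V_\alpha)v=0$. So $\nu(\mathcal O)v=0$ and $T_\alpha Kv=0$ almost everywhere. Thus $\nu$ is block diagonal with respect to the range and kernel of $T_\alpha$, and $\widehat\nu_\alpha$ vanishes on the kernel.

On the range of $T_\alpha$,
$$\varphi_\alpha(tT_\alpha)>tT_\alpha\qquad(0<t<1).\tag{A.3}$$
Indeed, equality in a direction $v$ would force the concave function $t\mapsto v^T\varphi_\alpha(tT_\alpha)v$ to equal $t\,v^TT_\alpha v$ on $[0,1]$. By analyticity this would hold for all $t>0$, contradicting (A.1).

It follows that $T_\alpha$ is the only positive definite fixed point on its range. For another one, $T'$, apply (A.3) at the largest $t$ with $tT_\alpha\le T'$.

**Continuity.** The path $\alpha\mapsto T_\alpha$ is increasing. It is right-continuous because limits of fixed points are fixed points. By (A.3), $T_{\alpha'}\ge tT_\alpha$ when $\alpha'$ is close enough to $\alpha$, so it is also left-continuous.

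**Area.** Let $g(x)=-\log(1-x)-x$. We claim that
$$\int_0^1\operatorname{tr}g(I-V_\alpha)\,d\alpha\ \ge\ \mathcal I:=\int\log\det J\,d\mu .\tag{A.4}$$
Put $\Psi(\alpha)=\int\log\det(J+T_\alpha)\,d\mu+\alpha\log\det V_\alpha$. The chain rule for continuous paths of bounded variation, with $T_\alpha=\alpha(V_\alpha^{-1}-I)$, gives
$$d\Psi=-\operatorname{tr}g(I-V_\alpha)\,d\alpha.$$
Clearly $\Psi(0+)\ge\mathcal I$. It remains to show $\Psi(1-)\le0$.

First, $\bar J>I$. Otherwise $J+K\ge2I$ and $\int K\,d\mu\le I$ would give a unit $v$ with $Kv=v$ almost everywhere. Then $v^T\nu v=\mu$, so $v^T\tau v=\delta_0$, contradicting (C2).

Since $V(tI)^{-1}=tI+\bar J+O(1/t)$, each large $t$ satisfies $\varphi_\alpha(tI)\ge tI$ for $\alpha$ near one. Therefore $V_\alpha\to0$ as $\alpha\to1$. Finally,
$$\Psi(\alpha)\le\operatorname{tr}\{V_\alpha(\bar J+T_\alpha)\}-d-(1-\alpha)\log\det V_\alpha\le o(1),$$
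because $\operatorname{tr}(V_\alpha T_\alpha)\le d$ and $V_\alpha^{-1}\le I+\bar J/(1-\alpha)$. This proves (A.4).

## B Principal component coordinates

### B.1 Reduction of the problem

Write $y=U\Lambda W^T$ with $U$ and $W$ square and orthogonal, chosen uniformly among all such decompositions. Let $\ell_1\ge\dots\ge\ell_n$ be the eigenvalues of $yy^T$. Let $f_i^T$ and $a_i^T$ be the rows of $\widetilde F=U^TF$ and $\widetilde A=W^TA$, with $a_i=0$ for $i>r$.

Since $c\ne1$, the nonzero $\ell_i$ lie in $[1/C,C]$ with probability tending to one. For the lower bound, compare with the central Wishart matrix $y^TQ_Fy$ or $yQ_Ay^T$. Also $\ell_1$ has bounded moments of all orders. This lets us discard events of vanishing probability in the expectations below.

Given $\Lambda$, the density of $(U,W)$ with respect to Haar measure is proportional to $e^{L}$, where
$$L=-\frac n2\sum_i\ell_i\,w_i^T\Sigma^{-1}w_i+n\sum_i\sqrt{\ell_i}\,w_i^T\Sigma^{-1}Af_i\tag{B.1}$$
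and the $w_i$ are the columns of $W$. This depends on $U$ only through $\widetilde F$. Hence, given $(\Lambda,\widetilde F,\widetilde A)$, the space $U^T\mathcal X$ is uniform among the $p$-dimensional spaces containing $\widetilde F$.

For an equivariant estimator, $U^T\widehat MW$ is a function of $(\Lambda,U^T\mathcal X)$. Its target is $\widetilde F\widetilde A^T$. The spaces $\mathcal S$ and $\mathcal T$ are equivariant too, and we use these coordinates until Section F.2.

### B.2 Spectral measures

Put $\mu_n=n^{-1}\sum_i\delta_{\ell_i}$ and
$$\varrho_n=\sum_i\binom{f_i}{\sqrt{\ell_i}\,a_i}\binom{f_i}{\sqrt{\ell_i}\,a_i}^T\delta_{\ell_i},\qquad\varrho=\int\begin{pmatrix}1&t\\t&t^2\end{pmatrix}\otimes\tau(dt)\,\kappa_t .$$
Their upper left blocks are $\nu_n=\sum_if_if_i^T\delta_{\ell_i}$ and $\nu$. Let $\delta=n^{-3/5}$.

**Lemma 2.** *Weakly, $\mu_n\to\mu$ and $\varrho_n\to\varrho$. For compact $\mathcal B_0\subset\mathcal B$, the measures $\mu_n-\mu$ and $\varrho_n-\varrho$ give mass $o_p(\delta)$, uniformly, to intervals in $\mathcal B_0$ of length at most $2\delta$.*

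This is a weak local law of the kind established by Knowles and Yin (2017). We include a proof under our conditions.

*Proof.* Take $\Sigma=\operatorname{diag}(\sigma_k)$. Let $y_0=y-M$, $G=(y_0y_0^T-z)^{-1}$, $m_n=n^{-1}\operatorname{tr}G$ and $N=y_0^TGy_0$. Put $\eta=n^{-2/3}$, and consider the region $\operatorname{Re}z\in\mathcal B_0$, $\eta\le\operatorname{Im}z\le1$.

The $\{k,l\}$ principal submatrix of $N$ is $B(I+B)^{-1}$. Here $B$ is the quadratic form in columns $k,l$ of $y_0$ given by the resolvent with those columns removed. The Hanson–Wright inequality, interlacing and the identity $\|G\|^2=n\operatorname{Im}m_n/\operatorname{Im}z$ give
$$B=m_n\operatorname{diag}(\sigma_k,\sigma_l)+O\{n^{-1/7}(1+|m_n|)\}.$$
By a union bound over a net, this holds for all $k,l,z$ with probability tending to one.

Now $n^{-1}\operatorname{tr}N=1+zm_n$. So $m_n$ solves (2.1) up to $o(1)$ wherever it lies in a fixed compact subset of $\mathbb C^+$. By uniqueness and compactness, for each small $\varepsilon$ we eventually have $|m_n-m|\ne\varepsilon$ throughout the region. Since $m_n\to m$ at height one, continuity gives uniform convergence. Consequently
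$$N_{kk}=\frac{\sigma_km}{1+\sigma_km}+o(1),\qquad N_{kl}=O(n^{-1/7})\quad(k\ne l).$$

The law of $N$ is invariant under conjugation by diagonal sign matrices. Applying Hanson–Wright to the signs yields
$$A^TNA=A^TA-\Phi+o(1),\qquad\Phi=A^T(I+m\Sigma)^{-1}A.$$
By left invariance of $y_0$, we may treat $F$ as an independent uniform frame. Concentration on the sphere then gives $F^TGF=mI+o(1)$ and $F^TGy_0A=o(1)$, because $\|G\|^2=O(n/\eta)$ and $\|Gy_0A\|^2=O(1/\eta)$.

Apply Woodbury's identity to
$$yy^T=y_0y_0^T+y_0AF^T+FA^Ty_0^T+FA^TAF^T.$$
Up to $o(1)$, the Stieltjes transform of $\varrho_n$ is
$$\begin{pmatrix}S&I-S/m\\I-S/m&A^TA-(I-S/m)/m\end{pmatrix},\qquad S=m(I+m\Phi)^{-1}=\int\frac{m\,\tau_n(dt)}{1+tm}.$$
The last expression shows that the inverse is bounded and that the limit is the transform of $\varrho$. The same calculation at fixed $z\in\mathbb C^+$ proves weak convergence.

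For the local claim, use a slightly larger compact set. Bounded transforms at height $\eta$ imply that intervals of length $\eta$ have mass $O(\eta)$. Poisson smoothing at scale $\eta$ therefore changes the mass of an interval in $\mathcal B_0$ by $O(\eta\log n)=o(\delta)$. The smoothed densities converge uniformly, which finishes the proof. ∎

## C Information in the principal components

For a matrix function $D_0$ and $x\in\mathbb R^{n\times d}$, let $D_0[x]\in\mathbb R^{r\times d}$ have rows $x_i^TD_0(\ell_i)$ for $i\le\min(n,r)$, and zero rows otherwise. Put $\|D_0\|_\nu^2=\operatorname{tr}\int D_0^T\,d\nu\,D_0$. Positivity of $\varrho$ gives $\|D\|_\nu<\infty$.

We always take $D_0$ to be $\sqrt\ell$ times a matrix polynomial. Such functions approximate $D$ arbitrarily well in this norm.

**Lemma 3.** *(a) $\limsup\,(2/n)\,E\,\mathrm{KL}\{\operatorname{law}(\widetilde F\mid\Lambda)\,\|\,\text{uniform}\}\le\mathcal I$.*

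*(b) $\limsup E\|E(\widetilde A\mid\Lambda,\widetilde F)-D_0[\widetilde F]\|^2\le\|D-D_0\|_\nu^2$.*

### C.1 Rotating nearby eigenvectors

Let $\mathcal B_0\subset\mathcal B$ be a finite union of closed intervals. Cut it into intervals of length between $\delta$ and $2\delta$, and group the indices $i$ accordingly. By Lemma 2, block $j$ has size $k_j\asymp n\delta$. If $c<1$, add the block of zero eigenvalues.

Let $\mathbb G$ be the product of the orthogonal groups of the blocks, acting simultaneously on the columns of $U$ and $W$. The zero block acts only on $U$ and leaves $L$ unchanged.

Condition on $\Lambda$. Let $P$ be the law of $(U,W)$, and let $\bar P$ be its average over $\mathbb G$. Put
$$b_i=E_P\,w_i^T\Sigma^{-1}w_i,\qquad e_i=E_P\,w_i^T\Sigma^{-1}Af_i.$$
Then $0\le b_i\le C$ and $\sum_i|e_i|\le C$.

The expected decrease in $L$ on exchanging two adjacent pairs of singular vectors is a KL divergence, so it is nonnegative. By (B.1), this means
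$$b_i-b_{i+1}\le\frac{2(e_i-e_{i+1})}{\sqrt{\ell_i}+\sqrt{\ell_{i+1}}}.$$
Thus the sequence $(b_i)$ has total variation at most $C$.

Averaging $L$ over $\mathbb G$ replaces $\ell_i$ and $\sqrt{\ell_i}$ by their block means. Call the result $\bar L$, and let $\operatorname{osc}_j(b)$ be the oscillation of $(b_i)$ on block $j$. Jensen's inequality gives
$$\mathrm{KL}(P\|\bar P)\le E_P(L-\bar L)\le Cn\delta\Big\{1+\sum_jk_j\operatorname{osc}_j(b)\Big\}\le Cn^2\delta^2=o(n),\tag{C.1}$$
where the sum omits the zero block.

### C.2 Proof of (a)

By (B.1), the conditional density of $\widetilde F$ has a $Cn$-Lipschitz logarithm. So does its $\mathbb G$-average $\bar\psi$. By (C.1), it suffices to bound $E\log\bar\psi(\widetilde F)$.

Fix a frame $x$ that obeys the conclusions of Lemma 2. Write $x_{(j)}$ for its $j$-th block and $K_{(j)}=nx_{(j)}^Tx_{(j)}/k_j$. Put $\varepsilon=\mu(\mathcal B\setminus\mathcal B_0)$, and let $\mathcal U$ be the set of frames within $C\sqrt\varepsilon$ of the orbit $\mathbb Gx$. Invariance and the Lipschitz bound give
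$$\log\bar\psi(x)\le Cn\sqrt\varepsilon-\log\operatorname{Haar}(\mathcal U).$$

Draw independent rows from $N(0,K_{(j)}/n)$ in block $j$, and from $N(x_i,I/n)$ outside the blocks. The polar factor of this matrix lies in $\mathcal U$ with probability tending to one. Since $\|x\|^2=d$, the divergence of its law from that of independent $N(0,1/n)$ entries is
$$\frac d2\Big(n-\sum_jk_j\Big)-\frac12\sum_jk_j\log\det K_{(j)}.$$
Under the latter law the polar factor is uniform. Data processing and Lemma 2 therefore give
$$-\frac2n\log\operatorname{Haar}(\mathcal U)\le\int_{\mathcal B_0\cup\{0\}}\log\det J\,d\mu+d\varepsilon+o(1).$$
Let $\mathcal B_0$ increase to $\mathcal B$. ∎

### C.3 Proof of (b)

On each block in $\mathcal B_0$, let $A_{(j)}^\perp$ be the residual from regressing $\widetilde A_{(j)}$ on $\widetilde F_{(j)}$. Collect these residuals in $A^\perp$. The invariant event $\mathcal E=\{\|\widetilde A_{(j)}\|^2\le Ck_j/n\text{ for all }j\}$ has probability tending to one.

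Under $\bar P$, condition on $\widetilde F$ and the orbit of $(\widetilde F,\widetilde A)$. The residuals are then independently and uniformly rotated within the complements of the $\widetilde F_{(j)}$. Hence, for any $B=B(\Lambda,\widetilde F)$ with $\|B\|\le1$,
$$E_{\bar P}\exp\{\lambda1_{\mathcal E}\langle B,A^\perp\rangle\}\le\exp(C\lambda^2/n).$$
The entropy inequality and (C.1) give $E_P1_{\mathcal E}\langle B,A^\perp\rangle=o(1)$, uniformly in $B$. Thus $E(A^\perp\mid\Lambda,\widetilde F)\to0$.

By Lemma 2, the block regression coefficients approach $D$ uniformly. These blocks therefore contribute $\|(D-D_0)1_{\mathcal B_0}\|_\nu^2$ to (b).

For the other nonzero eigenvalues, bound the conditional mean by the full sum $\sum\|a_i-D_0(\ell_i)^Tf_i\|^2$. Its limit is an integral against $\varrho$. The part over $\mathcal O$ equals $\|(D-D_0)1_{\mathcal O}\|_\nu^2$, because $t=-1/m(\ell)$ there. The part over $\mathcal B\setminus\mathcal B_0$ vanishes as $\mathcal B_0$ increases.

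When $r>n$, the last $r-n$ rows of $\widetilde A$ have conditional mean zero by symmetry. ∎

## D What the space $\mathcal S$ contains

**Lemma 4.** *Fix $\alpha\in(0,1)$. Suppose that, given $(\Lambda,\widetilde F)$, the predictor space $\mathcal X$ is uniform among spaces of codimension $\alpha n+o(n)$ containing $\widetilde F$. Then there is a bounded random $x\in\mathbb R^{n\times d}$ such that $\|Q_{\mathcal S}x\|\to0$ and, weakly,*
$$\sum_ix_ix_i^T\delta_{\ell_i}\to\widehat\nu_\alpha,\qquad\sum_ix_if_i^T\delta_{\ell_i}\to\widehat\nu_\alpha .$$

Drop the subscript $\alpha$. If $T=0$, take $x=0$. Otherwise use the splitting in Section A. We construct $x$ on the range of $T$, of dimension $e$, and set it to zero on the kernel. All small matrices below are restricted to this range, so $T>0$.

By the theorems of Lusin and Weierstrass, the list contains polynomials $H_{j_n}$ such that $J_n=H_{j_n}+\alpha I$ is positive semidefinite and uniformly bounded on $[0,C]$, and tends to $J$ in $(\mu+\operatorname{tr}\nu)$-measure. Let $j_n$ grow slowly enough that $j_n\le h$ and that integrals of continuous functions of $(\ell,J_n(\ell))$ against $\mu_n$ and $\nu_n$ converge to those of $(\ell,J(\ell))$ against $\mu$ and $\nu$.

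Condition on $(\Lambda,\widetilde F)$. Let $H$ be the operator acting on row $i$ by $H_i=J_n(\ell_i)-\alpha I$. Represent
$$\mathcal X=\operatorname{span}(\widetilde F)+\mathcal N,\qquad\mathcal N=\ker\Xi,$$
where $\Xi$ is $k\times n$ with independent $N(0,1/n)$ entries and $\alpha_n=k/n\to\alpha$. Define
$$\varphi_n(T')=\alpha_n\Big\{\int(J_n+T')^{-1}d\mu_n\Big\}^{-1}-\alpha I.$$
Then $\varphi_n\to\varphi_\alpha$ locally uniformly on positive definite matrices.

### D.1 The compression to $\mathcal N$

We use the following consequence of the spectrum and resolvent bounds of Bandeira, Boedihardjo and van Handel (2023, Section 2).

Let $X=B_0+\sum_jg_jB_j$ be symmetric of order $O(n)$, with independent standard normal $g_j$. Suppose that $\sum_jB_j^2$ has bounded operator norm and that the covariance matrix of the entries has operator norm $O(1/n)$. Let $X_{\rm free}$ be obtained by replacing the $g_j$ with free semicircular elements. Then:

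- With probability tending to one, the spectrum of $X$ lies within $o(1)$ of that of $X_{\rm free}$.
- For fixed nonreal $z$, $E(X-z)^{-1}-G(z)\to0$ in operator norm, where $G(z)$ is the matrix-valued expectation of $(X_{\rm free}-z)^{-1}$.

The matrix $G$ satisfies the Dyson equation $(B_0-z-\sum_jB_jGB_j)G=I$.

Apply this to
$$X=\begin{pmatrix}H&\Xi^T\otimes I_e\\\Xi\otimes I_e&0\end{pmatrix}.$$
As in Lehner (1999), split the free version of $\Xi\otimes I_e$ into creation and annihilation parts, $\Xi_++\Xi_-$, on Fock space. For a row-wise operator $B$, these satisfy
$$\Xi_+^*\Xi_+=\alpha_nI,\qquad\Xi_-B\Xi_-^*=I_k\otimes n^{-1}\sum_iB_i.$$
Taking $B=I$ shows that $\Xi_++\Xi_-$ has a right inverse of norm at most $(1-\sqrt{\alpha_n})^{-1}$.

Next take $B=(J_n+T/2)^{-1}$, and let $\bar B=n^{-1}\sum_iB_i$. If $\Xi_+v=-\Xi_-v$, then
$$\alpha_n\langle v,\bar B^{-1}v\rangle=\|\bar B^{-1/2}\Xi_-v\|^2\le\langle v,B^{-1}v\rangle.$$
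So $H\ge\varphi_n(T/2)-T/2$ on the kernel. By (A.3), this is bounded below by a positive constant.

These two facts show that $X_{\rm free}$ has a bounded inverse. The same holds with $H+sI$ in place of $H$, uniformly for $0\le s\le C$. Apply the spectral inclusion on a fine grid of $s$. With probability tending to one, the compression of $H$ to $\mathcal N\otimes\mathbb R^e$ is then at least some constant $g_0>0$. Its inverse $\mathcal G$, extended by zero, is the upper left block of $X^{-1}$.

By sign symmetry, $G$ has zero off-diagonal blocks. At $z=0$ the Dyson equation gives its upper block as the row-wise operator $R$ determined by
$$R_i=(H_i+\Theta)^{-1},\qquad\Theta=\alpha_nV_n^{-1},\qquad V_n=n^{-1}\sum_iR_i>0.\tag{D.1}$$
Its lower block is $-I_k\otimes V_n^{-1}$. For bounded deterministic $v,v'$, the Gaussian Poincaré inequality at $z=i\varepsilon$, followed by $\varepsilon\to0$, gives
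$$\langle v,(\mathcal G-R)v'\rangle\to0.\tag{D.2}$$

To identify $\Theta$, replace $H$ by $H+sI$ and put $T(s)=\Theta(s)+(s-\alpha)I$. This path is continuous and satisfies $T(s)=sI+\varphi_n(T(s))$. It exceeds $T/2$ for large $s$. Whenever $T(s)\ge T/2$, inequality (A.3) gives $T(s)>T/2$. Hence $T(0)\ge T/2$. The uniqueness in Section A now yields
$$\Theta\to T+\alpha I=\alpha V^{-1}.$$

### D.2 An approximate null vector

Let $w_i=(I-V)f_i$, and define
$$x=w-\mathcal GHw.$$
The columns of $x$ lie in $\mathcal X$. By (D.2), inner products of $x$ with bounded deterministic matrices agree asymptotically with those of $\bar x$, where $\bar x_i=R_i\Theta w_i$.

In limits, write $R=(J+T)^{-1}$. Since $\Theta(I-V)\to T$ and $RT\,d\nu=d\widehat\nu$, the second limit in Lemma 4 follows. In the same way,
$$\sum_i\bar x_i\bar x_i^T\delta_{\ell_i}\to\widehat\nu-RTR\,\mu,\tag{D.3}$$
$$\Upsilon:=\sum_i(w_i-\bar x_i)(w_i-\bar x_i)^T\to\alpha^{-1}VTV-\int RTR\,d\mu .\tag{D.4}$$

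For the first limit, let $B_i=B(\ell_i)$ with $B$ bounded, continuous and symmetric. Then $\langle x,Bx\rangle$ is the derivative at $\theta=0$ of
$$\min_{v\in\mathcal N\otimes\mathbb R^e}\langle w+v,(H+\theta B)(w+v)\rangle.$$
For small $\theta$, apply (D.2) to $H+\theta B$. The minimum differs by $o_p(1)$ from $\langle w,(\Theta_\theta-\Theta_\theta R_\theta\Theta_\theta)w\rangle$. Both functions have bounded second derivatives, since $X^{-1}$ and $X_{\rm free}^{-1}$ are bounded. We may therefore differentiate:
$$\langle x,Bx\rangle=\langle\bar x,B\bar x\rangle+\operatorname{tr}(\dot\Theta\Upsilon)+o_p(1).$$
Differentiating (D.1) gives
$$\alpha_n^{-1}V_n\dot\Theta V_n-n^{-1}\sum_iR_i\dot\Theta R_i=n^{-1}\sum_iR_iB_iR_i.$$
Take the trace against $T$ and use (D.4). The result is $\operatorname{tr}(\dot\Theta\Upsilon)\to\int\operatorname{tr}(BRTR)\,d\mu$. Together with (D.3), this proves the first limit.

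It remains to locate $x$. By construction $P_{\mathcal N}Hx=0$. Also
$$\sum_iH_ix_if_i^T\to\int(J-\alpha I)\,d\widehat\nu=TV-\alpha(I-V)=0,$$
and the corresponding sums for the other $d-e$ columns of $\widetilde F$ vanish by the splitting. The angles between $\mathcal N$ and $\widetilde F$ stay away from zero, since $\widetilde F^TP_{\mathcal N}\widetilde F\to(1-\alpha)I$. Hence $P_{\mathcal X}Hx\to0$.

By interlacing, the compression of $H$ to $\mathcal X\otimes\mathbb R^e$ has at most $de$ eigenvalues below $g_0$. Thus $x$ is asymptotically in their eigenspace, whose columns belong to $\mathcal S$ for large $n$. Setting $x=0$ on the exceptional events makes it bounded. ∎

## E Conservation of information

Given $(\Lambda,\widetilde F,\widetilde A)$, draw independent vectors $\xi_1,\xi_2,\ldots\sim N(0,Q_{\widetilde F})$. Also draw $Z=\widetilde F+n^{-1/4}N$, where $N$ has independent standard normal entries. Put
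$$\mathcal D_k=(\Lambda,Z,\xi_1,\dots,\xi_k),\qquad\bar F_k=E(\widetilde F\mid\mathcal D_k),\qquad\Pi_k=E(\widetilde F\widetilde F^T\mid\mathcal D_k).$$
The space $\{\xi_1,\dots,\xi_k\}^\perp$ has the law required in Lemma 4. At $k=n-p$ we identify it with $U^T\mathcal X$.

**Lemma 5.** *For $k=n-p$ and $x$ as in Lemma 4,*
$$E\|\bar F_k-x\|^2\to0,\qquad E\|\Pi_k-\bar F_k\bar F_k^T\|^2\to0.$$

*Proof.* Given $\mathcal D_k$, the vector $\xi_{k+1}$ has covariance $I-\Pi_k$. Its conditional divergence from $N(0,I)$ is therefore at least $\frac12\operatorname{tr}g(\Pi_k)$.

For an upper bound, fix $\alpha'<1$ and take $k=\lfloor\alpha'n\rfloor$. Given $(\Lambda,Z)$, the divergence of $(\xi_1,\dots,\xi_k)$ from independent standard normal vectors splits into two terms, one for their Gram matrix and one for their span.

The first is the divergence between $k$-dimensional Wishart laws on $n-d$ and $n$ degrees of freedom. By Bartlett's decomposition it is $O(1)$.

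By data processing, the second is at most the divergence of $\operatorname{law}(\widetilde F\mid\Lambda,Z)$ from uniform. Conditioning on $Z$ adds at most $d\sqrt n/2$ to its expectation, by the Gaussian capacity bound. The chain rule and Lemma 3(a) now give
$$\limsup\frac1n\sum_{k<\lfloor\alpha'n\rfloor}E\operatorname{tr}g(\Pi_k)\le\mathcal I.\tag{E.1}$$

Next let $k/n\to\alpha\in(0,1)$. The estimator $P_{\mathcal S}Z$ is a function of $\mathcal D_k$. It differs from $P_{\mathcal S}\widetilde F$ by $o(1)$ in mean square, since $\dim\mathcal S=o(\sqrt n)$. By Lemma 4, its error matrix is at most
$$E(\widetilde F-x)^T(\widetilde F-x)+o(1)=V_\alpha+o(1).$$
The conditional mean does at least as well, so
$$E\bar F_k^T\bar F_k\ge I-V_\alpha-o(1).\tag{E.2}$$

Write $g(x)=x^2/2+g_1(x)$. Both summands are increasing and convex on $[0,1)$, and $\Pi_k\ge\bar F_k\bar F_k^T$. Jensen's inequality and (E.2) give
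$$\liminf E\|\Pi_k\|^2\ge\|I-V_\alpha\|^2,\qquad\liminf E\operatorname{tr}g_1(\Pi_k)\ge\operatorname{tr}g_1(I-V_\alpha).$$

Suppose that, along a subsequence, $E\|\Pi_{n-p}\|^2$ exceeds $\|I-V_{1-\gamma}\|^2$ by a fixed amount. The sequence $E\|\Pi_k\|^2$ increases in $k$, and $V_\alpha$ is continuous. So a fixed excess persists over an interval of $\alpha$ to the right of $1-\gamma$. Fatou's lemma and (A.4) then contradict (E.1) for $\alpha'$ near one. Therefore
$$E\|\Pi_{n-p}\|^2\to\|I-V_{1-\gamma}\|^2.\tag{E.3}$$

Now take $k=n-p$. Since
$$\|\Pi_k\|^2\ge\|\bar F_k^T\bar F_k\|^2+\|\Pi_k-\bar F_k\bar F_k^T\|^2,$$
(E.2) and (E.3) prove the second claim and show that $E\|\widetilde F-\bar F_k\|^2\to\operatorname{tr}V_{1-\gamma}$. The mean squared errors of $\bar F_k$, $P_{\mathcal S}Z$, $P_{\mathcal S}\widetilde F$ and $P_{\mathcal S}x$ thus have the same limit. Pythagoras' theorem, applied to the first pair and to the last pair, proves the first claim. ∎

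## F Proof for Theorem 1

### F.1 The lower bound

Let $\bar M=E(\widetilde F\widetilde A^T\mid\mathcal D_{n-p})$. By Section B.1,
$$\mathcal R_n^*\ge\|A\|^2-E\|\bar M\|^2.$$
Given $(\Lambda,\widetilde F)$, the data $\mathcal D_{n-p}$ are independent of $\widetilde A$. By Lemma 3(b), we may replace $\widetilde A$ in $\bar M$ by $D_0[\widetilde F]$, with root mean square error at most $\|D-D_0\|_\nu+o(1)$.

Every conditional cross-covariance between two columns of $\widetilde F$ has norm at most $\|\Pi_{n-p}-\bar F_{n-p}\bar F_{n-p}^T\|$. Lemma 5 therefore gives
$$\limsup E\|\bar M-xD_0[x]^T\|^2\le\|D-D_0\|_\nu^2.\tag{F.1}$$
By Lemma 4,
$$\|xD_0[x]^T\|^2\to\operatorname{tr}\Big\{(I-V_{1-\gamma})\int D_0^T\,d\widehat\nu_{1-\gamma}\,D_0\Big\}.$$
Letting $D_0\to D$ shows that $E\|\widetilde F\widetilde A^T-\bar M\|^2\to\mathcal R$. Hence $\liminf\mathcal R_n^*\ge\mathcal R$.

For large $n$, the matrix $(P_{\mathcal S}x)D_0[P_{\mathcal S}x]^T$ has its columns in $\mathcal S$ and its rows in $\mathcal T$. So (F.1) also gives
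$$\limsup E\|M-P_{\mathcal S}MP_{\mathcal T}\|^2\le\mathcal R.\tag{F.2}$$

### F.2 The risk of the estimator

Return to the original coordinates. Put $F'=Q_{E_-}F$, $M'=F'A^T$ and $\mathcal X'=Q_{E_-}\mathcal X$. Then $F'^TF'\ge I/2$ and $E\|F'-F\|^2=O(q/p)$. The projected regression has the same limits $(\gamma,c,\pi,\tau)$, so (F.2) applies to it.

Since $E_-^TM=E_+^TM'$,
$$\frac{2p}qP_{\mathcal S}E_+E_-^TyP_{\mathcal T}-P_{\mathcal S}M'P_{\mathcal T}=P_{\mathcal S}vA^TP_{\mathcal T}+\frac{2p}qP_{\mathcal S}E_+E_-^T(y-M)P_{\mathcal T},$$
where $v=\{(2p/q)E_+E_+^T-I\}F'$. The moments of a uniform frame give $E\|v\|^2=O(p/q)$ and $E\|F'^Tv\|^2\to0$.

Given $E_1$ and $E_2$, the law of $\mathcal S$ is invariant under rotations of $\mathcal X'$ that fix $F'$. The columns of $v$ and $E_+$ lie in $\mathcal X'$. Hence
$$E\|P_{\mathcal S}v\|^2=o(1)+O(h^4/q),\qquad E\|P_{\mathcal S}E_+\|^2=O(qh^4/p).$$
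The noise $E_-^T(y-M)$ is independent of the projected data. The second term on the right thus has mean square $O(h^8/q)$.

Both terms vanish, and applying $P_{\mathcal X}$ cannot increase the loss. So (3.1) has risk at most $\mathcal R+o(1)$. Its average over $E_1$ and $E_2$ is equivariant and has no larger risk. With Section F.1, this proves both limits.

If uniformity failed, a violating sequence would have a subsequence satisfying (C3), which is a contradiction. ∎

## G Proofs for Proposition 1 and Corollary 1

### G.1 Proposition 1

Put $\alpha=1-\gamma$ and $T=T_\alpha$. If $T=0$, then $V_\alpha=I$ and $\mathcal R=\mathcal R_0$.

If $T\ne0$, take a nonzero $v$ in the common range of $T$ and $I-V_\alpha$. On $\mathcal B$ we have $K_1>0$, so $T^{1/2}K_1v\ne0$. By (A.2), $v^TD^T(K-R)Dv>0$ there, and so $\mathcal R<\mathcal R_0$. It remains to decide when $T\ne0$.

If $\nu(\mathcal O)\ne0$, then $\varphi_\alpha(0)\ne0$, so $T\ne0$. Otherwise $\int K\,d\mu=I$. Let $\mathcal L(B)=\int KBK\,d\mu$. This is a positive map whose spectral radius is the eigenvalue in the proposition.

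Suppose $T\ne0$ and $\mathcal L$ is finite. The derivative of $\varphi_\alpha$ at zero is $\alpha\mathcal L$. Concavity and (A.3) give
$$\alpha\mathcal L(T)\ge2\varphi_\alpha(T/2)\ge(1+\varepsilon)T$$
for some $\varepsilon>0$. So the spectral radius exceeds $1/\alpha$.

Conversely, suppose it exceeds $1/\alpha$. The same holds after restricting the integral to $\{K\le bI\}$ for large $b$. By Perron–Frobenius, the restricted map has a nonzero eigenvector $B\ge0$ with eigenvalue $\lambda>1/\alpha$. Using $V^{-1}-I\ge I-V$ and (A.2),
$$\varphi_\alpha(tB)\ge\frac{\alpha\lambda t}{1+tb\|B\|}\,B\ge tB$$
for small $t>0$. Hence $T\ge tB\ne0$. ∎

### G.2 Corollary 1 and equation (4.2)

For $d=1$, the criterion in Proposition 1 is $\chi^2(\nu\|\mu)>\gamma/(1-\gamma)$. Since $\chi^2(\nu\|\mu)=\rho^4(1-c+\Delta)/c$, part (i) follows.

Put $\zeta=-1/m$ and $m_\pi(\zeta)=\int(\sigma-\zeta)^{-1}\pi(d\sigma)$. By (2.1), the Stieltjes transforms of $\mu_+$ and $\bar\kappa$ are
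$$\frac{m_\pi}{1-c-c\zeta m_\pi}\qquad\text{and}\qquad\bar m=\rho^{-2}\int_{t>0}\frac{\tau(dt)}{t-\zeta}.$$
Thus $\Delta=0$ exactly when $m_\pi=(1-c)\bar m/(1+c\zeta\bar m)$. If $\tau$ has at most $u$ positive support points, this function has at most $u$ poles. That proves (iii).

For (ii), the column space of the reduced-rank fit is unchanged by nonsingular transformations of the responses. Transform so that $\Sigma_Y=\operatorname{diag}(1-c,1,\dots,1)$, with $A$ on the first axis. Then $\Delta=0$ by the preceding formula, and so $T_{1-\gamma}=0$. By (E.3), every equivariant direction in $\mathbb R^n$ is asymptotically orthogonal to $F$. The reduced-rank fit therefore has risk at least $\mathcal R_0-o(1)$ in the original coordinates.

For (4.2), we have $\pi=\delta_1$, $\bar\kappa=\kappa_t$ and $\rho^2=s/t$, where $t=\omega+s$. On $\mathcal B$,
$$|1+tm(\ell)|^{-2}=\frac{\ell}{t(t-1+c)-(t-1)\ell}.$$
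Integrating its square against the Marchenko–Pastur law gives $\chi^2(\kappa_t\|\mu)=t^2/\{c-(t-1)^2\}$ when $(t-1)^2<c$. At equality the integral diverges, and beyond it $\kappa_t$ has an atom in $\mathcal O$. Substituting in the criterion gives (4.2). ∎
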